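\documentclass[11pt]{article}
\usepackage[a4paper, margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath,amsthm,bm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{A Weyl law for the principal components of signatures,\\ with an application to functional spatial autoregression}
\author{Claude}
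\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\rule{\linewidth}{0.4pt}\\
The number of coefficients of a signature grows exponentially with its truncation order $D$. We prove that, for curves whose derivative has smoothness $s>0$, the signatures lie in a linear space of dimension $\exp(CD^{1/(2s+1)})$, up to a vanishing relative error at every level, and that this exponent is optimal. For Gaussian and related covariates we obtain the exact limit of the cumulative inertia of the normalized signature, with an explicit constant.\\
In a signature-based spatial autoregressive model with $N$ units and isotropic coefficients, this gives the exact limiting prediction error and a critical order $(\ln N)^{2s+1}$. We also prove that, for differentiable Gaussian covariates, keeping a fixed share of the inertia of the \emph{standardized} coefficients is inconsistent for every regression function that is not a finite combination of signature coefficients.\\
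\rule{\linewidth}{0.4pt}

\section{Introduction}

Regression on curves usually starts with a reduction of dimension, and the eigenvalues of the covariance operator tell how many components this takes. In the functional linear spatial autoregressive model, for instance, the curves are replaced by their leading principal component scores \citep{ahmed}.\\

The signature, which is the sequence of iterated integrals of a curve \citep{chen,lyons}, provides a nonlinear alternative. \citet{fermanian} used it for scalar-on-function regression, and \citet{frevent23} introduced the spatial model
\begin{equation}\label{eq:source}
Y_i=\rho^*\sum_{j=1}^N v_{ij,N}Y_j+\alpha^*+\langle\theta^*,Sig(X_i)\rangle+\varepsilon_i,\qquad i=1,\dots,N,
\end{equation}
where $V_N=(v_{ij,N})$ is a known matrix of spatial weights. The difficulty is that level $D$ of the signature of a time-augmented curve in $\R^p$ has $(p+1)^D$ coefficients. Her two estimators are a ridge regression (PenSSAR) and a regression on principal components of the signature (ProjSSAR). The second is implemented on standardized coefficients, with the number of components capped at $95\%$ of the inertia. Its theory assumes that the discarded components are negligible, and in simulations it predicts less well than the first \citep{frevent23,frevent25}. This raises two questions. How many principal components does a signature of large order have? Do the leading ones carry the signal?\\

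Recent work has approached the size of the signature in other ways. \citet{horvath} give truncation rates, and analyze least squares when the number of coefficients is $o(\sqrt N)$ and the lasso under sparsity. \citet{kellermann} study ridge regression with the signature kernel. \citet{redmann} construct reduced models for truncated signatures, and \citet{ferrucci} trade the order against the number of subintervals. \citet{evenzohar} diagonalize the statistics of subwords of fixed length in a random text, which correspond to one level of the signature of a lattice path. To our knowledge, neither the effective linear dimension of a high signature level nor the distribution of its inertia has been determined. The factorial decay of the signature does not settle this: it bounds the size of a level, which any rescaling removes.\\

Here we determine both for differentiable curves. The logarithm of the number of components is of order $D^{1/(2s+1)}$, where $s$ is the smoothness of the derivative, and for a large class of laws we find its exact asymptotics at every share of inertia. Section \ref{sec:pca} states these results. Section \ref{sec:sar} turns to the spatial model and to the second question, whose answer depends on how the signature is scaled. Section \ref{sec:disc} discusses the scope of the results, and the proofs are in the Appendix.

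\section{The principal components of signatures}\label{sec:pca}

\subsection{Concept of normalized signatures}

Let $p\ge1$ and let $x:[0,1]\to\R^p$ be continuously differentiable, with $x(0)=0$. The time-augmented curve $\tilde x(t)=(x(t),t)$ has length $L(x)=\int_0^1(1+\|x'(t)\|^2)^{1/2}\dd t$. Level $d$ of its signature is
$$\mathbf{x}^d=\int_{0<t_1<\dots<t_d<1}\tilde x'(t_1)\otimes\dots\otimes\tilde x'(t_d)\dd t_1\dots\mathrm{d}t_d\in(\R^{p+1})^{\otimes d}.$$
Its coordinates $\mathcal S_J(x)$ are indexed by the words $J$ of length $|J|=d$ in the letters $1,\dots,p+1$, the last letter standing for time. Tensor spaces carry the Euclidean norm. The word made only of time letters has coefficient $1/d!$, so $\mathbf{x}^d\neq0$.

\begin{definition}(Normalized signature)\\
Let $w_{1,D},\dots,w_{D,D}$ be nonnegative weights with sum one. We set
$$U_d(x)=\frac{\mathbf{x}^d}{\|\mathbf{x}^d\|},\qquad \cU_D(x)=\big(\sqrt{w_{d,D}}\;U_d(x)\big)_{1\le d\le D}.$$
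\end{definition}

Thus $\cU_D(x)$ is a unit vector. This level-by-level normalization is used, for example, by \citet{toth}.

\begin{definition}(Cumulative inertia)\\
For a square-integrable random vector $Z$ in a separable Hilbert space and $K\ge0$, let $\cI(Z;K)$ be the sum of the $\lfloor K\rfloor$ largest eigenvalues of $\E[Z\otimes Z]$, and $\cR(Z;K)$ the sum of the others. Writing $\Pi_\cV$ for the orthogonal projection on a subspace $\cV$,
$$\cI(Z;K)=\max_{\dim\cV\le K}\E\|\Pi_\cV Z\|^2,\qquad \cR(Z;K)=\min_{\dim\cV\le K}\E\dist(Z,\cV)^2.$$
\end{definition}

For $s>0$, let $C^s$ be the H\"older space of order $s$ on $[0,1]$; for integer $s$ this means a Lipschitz derivative of order $s-1$. Throughout,
$$\cX(s,R)=\{x:\|x'\|_{C^s}\le R\},\qquad a=\frac1{2s+1}.$$

\subsection{Assumptions and results}

The first result involves no probability law.

\begin{theorem}\label{th:width}
Let $s,R>0$. There are constants $c,C>0$, depending only on $s$, $R$ and $p$, such that for all large $D$:
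\begin{itemize}
\item[i.] For every $d\le D$ there is a subspace $\cV_d\subset(\R^{p+1})^{\otimes d}$ of dimension at most $\exp(CD^a)$ such that
$$\dist(\mathbf{x}^d,\cV_d)\le\exp(-D^a)\,\|\mathbf{x}^d\|\qquad\text{for all }x\in\cX(s,R).$$
\item[ii.] For every subspace $\cV\subset(\R^{p+1})^{\otimes D}$ of dimension at most $\exp(cD^a)$ there is $x\in\cX(s,R)$ such that $\|\Pi_\cV\mathbf{x}^D\|\le\exp(-cD^a)\,\|\mathbf{x}^D\|$.
\end{itemize}
\end{theorem}

The errors are relative, so they are unaffected by any rescaling of the levels. In particular, the matrix of truncated signatures of any sample from $\cX(s,R)$ is within relative Frobenius distance $\exp(-D^a)$ of a matrix of rank $\exp(O(D^a))$, whatever the dependence between the curves.\\

To obtain an exact limit, we consider a random curve $X$ and assume that (\textbf{Assumptions I}):
\begin{itemize}
\item[i.] $G$ is a centered stationary Gaussian process in $\R^p$ with $\E[G(t)G(t')^\top]=\frac1{2\pi}\int e^{i\omega(t-t')}\varphi(\omega)\dd\omega$. The spectral density $\varphi$ is bounded, and $|\omega|^{2s+1}\varphi(\omega)\to\Sigma$ as $|\omega|\to\infty$, where $s>0$ and $\Sigma$ is a real positive definite matrix.
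\item[ii.] The law of $X'$ on $C([0,1],\R^p)$ is absolutely continuous with respect to that of $G$.
\item[iii.] The probability measure $\sum_d w_{d,D}\,\delta_{d/D}$ converges weakly to the law of a random variable $\vartheta\in(0,1]$, which we take independent of $X$.
\end{itemize}

Mat\'ern curves of any index greater than one, shifted to start at $0$, satisfy (i) and (ii), with $s$ equal to the index minus one. One may add an independent non-Gaussian trend whose derivative lies in the Cameron--Martin space of $G$. In (iii), equal weights give a uniform $\vartheta$. The top level alone, or weights proportional to the number of coefficients in each level, give $\vartheta=1$.\\

We associate with each curve the number
\begin{equation}\label{eq:H}
H(x)=\frac{\kappa_s}{\pi}\int_0^1\tr\Big[\big(\Sigma^{1/2}M_x(t)\Sigma^{1/2}\big)^a\Big]\dd t,
\end{equation}
where
$$M_x=\frac{1}{L(x)\sqrt{1+\|x'\|^2}}\left(I_p-\frac{x'x'^\top}{1+\|x'\|^2}\right),\qquad \kappa_s=\int_0^1z^{-a}(1-z)^{2a-2}\ln\frac1z\dd z.$$
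Since $0<M_x\le I_p$, the function $H$ is positive and bounded. Let
$$F(y)=\Pb\big(\vartheta^aH(X)\le y\big),\qquad y\in[0,\infty].$$
Both $0$ and $\infty$ are continuity points of $F$, with $F(0)=0$ and $F(\infty)=1$. Our main result is the following.

\begin{theorem}\label{th:weyl}
Under \textbf{Assumptions I}, if $D^{-a}\ln K_D\to y\in[0,\infty]$ and $F$ is continuous at $y$, then
$$\cI\big(\cU_D(X);K_D\big)\underset{D\to\infty}{\longrightarrow}F(y).$$
Hence, if $q\in(0,1)$ and $F$ has a unique $q$-quantile $y_q$, the number of principal components needed to reach a share $q$ of the inertia is
$$\exp\Big\{\big(y_q+o(1)\big)D^{1/(2s+1)}\Big\}.$$
\end{theorem}

For example, let $p=1$ and let $X'$ be a stationary Ornstein--Uhlenbeck process with quadratic variation $\Sigma t$. Then $s=1/2$ and $\kappa_s=\pi^2/2$. For $\vartheta=1$ the number of components is $\exp\{(y_q+o(1))\sqrt D\}$, where $y_q$ is the $q$-quantile of
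$$H(X)=\frac\pi2\sqrt{\frac{\Sigma}{L(X)}}\int_0^1\big(1+X'(t)^2\big)^{-3/4}\dd t.$$

\begin{remark}\label{rem:rank}
This reduction does not come from exact linear relations. The process $G$ has full support in $C([0,1],\R^p)$: if $\int G^\top\mathrm{d}\mu=0$ almost surely, then the Fourier transform of the vector measure $\mu$ is entire and vanishes at large frequencies, so $\mu=0$. Let $X'=G$. A linear form that vanishes almost surely on $\mathbf X^D$ vanishes, by continuity and homogeneity, on all polygonal paths with $D$ increments $\Delta_1,\dots,\Delta_D$ having positive time components. This is a polynomial identity in the increments, and its multilinear part shows that the form vanishes on every $\Delta_1\otimes\dots\otimes\Delta_D$. Thus level $D$ has full rank $(p+1)^D$.
\end{remark}

\begin{remark}\label{rem:sample}
Centering does not change the limit, because $\|\E\,\cU_D(X)\|^2\le\cI(\cU_D(X);1)\to0$. Moreover, let $\Gamma_D=\E[\cU_D(X)\cU_D(X)^\top]$ and let $\hat\Gamma_D$ be its empirical version from $N$ independent curves. Since $\E\|\hat\Gamma_D-\Gamma_D\|_{HS}^2\le1/N$,
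\begin{equation}\label{eq:sample}
\E\sup_{\dim\cV\le K}\big|\tr\big(\Pi_\cV(\hat\Gamma_D-\Gamma_D)\big)\big|\le\sqrt{K/N}.
\end{equation}
Theorem \ref{th:weyl} therefore also holds in probability for the sample inertia, as soon as $K_D=o(N)$.
\end{remark}

\begin{remark}
The proofs compare $U_D$ with the feature map of the Gaussian kernel $\exp(-D\|\tau-\tau'\|_{\mathcal L^2}^2/2)$ on unit tangents. The former is the image of the latter under a fixed contraction, up to a scalar factor $\exp(o(D^a))$. The inertia of the Gaussian kernel concentrates with errors $\exp(-cD^a)$, which absorb this factor in both the upper and the lower bound.

Several ingredients come from earlier work. \citet{hambly} used order statistics to find the asymptotic norm of the signature of a smooth curve. The comparison of tensor powers with Gaussian feature vectors (coherent states) is familiar in quantum statistics \citep{butucea}. Counting the eigenvalues of a tensor product through an entropy goes back to \citet{schumacher} and \citet{lifshits}; see \citet{khartov} for Gaussian kernels.
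\end{remark}

\section{The spatial autoregressive model at large truncation orders}\label{sec:sar}

\subsection{Regression on normalized signatures}

We consider the following version of (\ref{eq:source}), where $D=D_N\to\infty$:
$$Y_i=\rho^*\sum_{j=1}^Nv_{ij,N}Y_j+\langle\theta^*,\cU_D(X_i)\rangle+\varepsilon_i.$$
Let $S_N(\rho)=I_N-\rho V_N$ and $S_N=S_N(\rho^*)$, and let $\xi_N$ be the matrix with rows $\cU_D(X_i)^\top$, so that $S_N\mathbf Y_N=\xi_N\theta^*+\bm\varepsilon_N$. The target is the effect $f_0=\langle\theta^*,u_0\rangle$ of a new curve $X_0$, where $u_0=\cU_D(X_0)$.

\paragraph{Estimation}\mbox{}\\
For a fixed penalty $\lambda>0$, the ridge predictor is
$$\hat f^{\,\mathrm{pen}}(\rho)=u_0^\top\xi_N^\top(\xi_N\xi_N^\top+\lambda I_N)^{-1}S_N(\rho)\mathbf Y_N.$$
Let $(\hat\lambda_j,\hat e_j)$ be the eigenvalues, in decreasing order, and eigenvectors of $\hat\Gamma_D=\xi_N^\top\xi_N/N$. For $q\in(0,1]$, let $\hat K_q$ be the smallest number of components whose inertia reaches $q$. Let $\hat K_*$ be the number of eigenvalues that are at least $(\ln N)/N$, and let $\hat K=\min(\hat K_q,\hat K_*)$. Least squares on the first $\hat K$ components gives
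$$\hat f^{\,\mathrm{proj}}(\rho)=\sum_{j\le\hat K}\frac{\langle u_0,\hat e_j\rangle}{N\hat\lambda_j}\;\hat e_j^\top\xi_N^\top S_N(\rho)\mathbf Y_N.$$

\paragraph{Assumptions and results}\mbox{}\\
We assume that (\textbf{Assumptions II}):
\begin{itemize}
\item[i.] The curves $X_0,\dots,X_N$ are independent copies of $X$, and Assumptions I hold. The errors are independent and identically distributed, with mean zero and variance $\sigma^{2*}<\infty$. The coordinates of $\theta^*$ are independent $\mathcal N(0,1)$ variables. The curves, the errors and $\theta^*$ are mutually independent.
\item[ii.] $S_N$ is nonsingular and $V_NS_N^{-1}$ is bounded in operator norm.
\item[iii.] An estimator $\hat\rho_N$ satisfies $\hat\rho_N-\rho^*=O_\Pb(N^{-1/2})$.
\end{itemize}
Under (i) the coefficients are not sparse, no direction is favored, and $\E f_0^2=1$. Regarding (iii), the variables $\langle\theta^*,\cU_D(X_i)\rangle+\varepsilon_i$ are independent and identically distributed given $\theta^*$. Ignoring the curves thus leaves an ordinary spatial autoregression with an intercept, for which \citet{lee} gives conditions for root-$N$ estimation.

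\begin{theorem}\label{th:sar}
Under \textbf{Assumptions II}, suppose that $D^{-a}\ln N\to y\in[0,\infty]$ and that $F$ is continuous at $y$.
\begin{itemize}
\item[i.] Every predictor $\hat f$ based on $(X_0,\dots,X_N,\mathbf Y_N)$ satisfies $\liminf\E(\hat f-f_0)^2\ge1-F(y)$, even if $\rho^*$ is known.
\item[ii.] $\E\big(\hat f^{\,\mathrm{pen}}(\rho^*)-f_0\big)^2\to1-F(y)$ and $\E\big(\hat f^{\,\mathrm{proj}}(\rho^*)-f_0\big)^2\to1-\min\{q,F(y)\}$.
\item[iii.] Replacing $\rho^*$ by $\hat\rho_N$ changes each of the two predictors by $o_\Pb(1)$.
\end{itemize}
\end{theorem}

The critical order is therefore $(\ln N)^{2s+1}$, whereas a count of the coefficients suggests $\ln N/\ln(p+1)$. If $D=o((\ln N)^{2s+1})$, ridge regression is consistent, although the number of coefficients may exceed every power of $N$, and the $95\%$ rule loses exactly $5\%$ of the signal in the limit. If $D/(\ln N)^{2s+1}\to\infty$, no predictor is asymptotically better than zero.

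\subsection{Projection of standardized signatures}

\paragraph{Estimation}\mbox{}\\
We now consider the scaling used to implement ProjSSAR. For each word $J$ with $|J|\le D$ that contains a letter other than time, the vector $(\mathcal S_J(X_i))_{i\le N}$ is centered and divided by its sample standard deviation. The other coefficients are constant and are dropped. Fix $q\in(0,1)$, perform a principal component analysis, and keep the smallest number of components whose share of inertia reaches $q$. Let $P_{N,D}$ be the orthogonal projection of $\R^N$ on the span of their score vectors.

However $\rho^*$ and the regression coefficients are then estimated, the fitted effects of the curves belong to the space $\mathcal W_{N,D}$ spanned by $\one_N$ and these scores. We write $\|g\|_N^2=N^{-1}\sum_ig_i^2$.

\paragraph{Assumptions and results}\mbox{}\\
We assume that (\textbf{Assumptions III}):
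\begin{itemize}
\item[i.] $X_1,\dots,X_N$ are independent copies of $X$, and $X'$ is a centered Gaussian process with continuous paths.
\item[ii.] The Cameron--Martin space of $X'$ contains a function whose $p$ coordinates are positive on $[0,1]$.
\end{itemize}
Condition (ii) holds whenever $X'$ has full support, and so for $X'=G$ by Remark \ref{rem:rank}.

\begin{theorem}\label{th:collapse}
Under \textbf{Assumptions III}:
\begin{itemize}
\item[i.] There are $c,C>0$ such that, with probability tending to one as $N\to\infty$,
$$\|P_{N,D}\,g\|_N\le C\big(e^{-cD}+N^{-c}\big)\max_i|g_i|\qquad\text{for all }D\le N\text{ and all }g\in\R^N.$$
\item[ii.] Suppose that $\E f(X)^2<\infty$ and that $f(X)$ is not almost surely equal to a finite linear combination of $1$ and the $\mathcal S_J(X)$. Then there is $c_f>0$ such that, with probability tending to one,
$$\min_{D\le N}\ \min_{g\in\mathcal W_{N,D}}\ \frac1N\sum_{i=1}^N\big(f(X_i)-g_i\big)^2\ge c_f.$$
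\end{itemize}
\end{theorem}

At a large order, the retained scores are nearly constant outside a small proportion of units with extreme curves, and they explain almost nothing of any fixed functional. Part (ii) covers every data-driven choice of an order $D\le N$, and every smaller number of components. It does not contradict the limit theorems of \citet{frevent23}, which are conditional on a negligible remainder. It shows that, for these covariates and a signature series that does not terminate, this rule never makes the remainder negligible.

\section{Discussion}\label{sec:disc}

We have shown that the signature of a differentiable curve has $\exp(\Theta(D^{1/(2s+1)}))$ effective dimensions, and we have computed the limiting distribution of its inertia. The dimension $p$ of the curve affects only the constant in the exponent. For spatial regression, the two scalings behave in opposite ways. In the model of Theorem \ref{th:sar} and below the critical order, normalizing each curve's signature makes a share $q$ of the inertia carry a share $q$ of the signal. Standardizing each coefficient makes it carry a vanishing share.\\

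The results are asymptotic in $D$ and concern fully observed curves. We have not studied their numerical accuracy at the small orders used in practice. Theorem \ref{th:sar} is an average over $\theta^*$, and does not assert consistency for every fixed functional. Theorems \ref{th:sar} and \ref{th:collapse} also assume independent curves, whereas Theorems \ref{th:width} and \ref{th:weyl} do not involve the dependence between spatial units.\\

Nondifferentiable covariates, such as the processes with exponential covariance simulated by \citet{frevent23}, are not covered. Since $a\to1$ as $s\to0$, it is natural to conjecture that they need exponentially many components. Finding the corresponding rate would require a different method, because these curves have no tangent.

\begin{thebibliography}{99}
\bibitem[Ahmed et al.(2022)]{ahmed} M.-S. Ahmed, L. Broze, S. Dabo-Niang and Z. Gharbi. Quasi-maximum likelihood estimators for functional linear spatial autoregressive models. In \emph{Geostatistical Functional Data Analysis}, 286--328, 2022.
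\bibitem[Bapat and Sunder(1985)]{bapat} R. B. Bapat and V. S. Sunder. On majorization and Schur products. \emph{Linear Algebra Appl.}, 72, 1985.
\bibitem[Bayer and Kellermann(2026)]{kellermann} C. Bayer and J. Kellermann. Statistical guarantees for signature kernel ridge regression. arXiv:2611.17934, 2026.
\bibitem[Bayer and Redmann(2024)]{redmann} C. Bayer and M. Redmann. Dimension reduction for path signatures. arXiv:2412.14723, 2024.
\bibitem[Birman and Solomyak(1977)]{birman} M. S. Birman and M. Z. Solomyak. Asymptotics of the spectrum of pseudodifferential operators with anisotropically homogeneous symbols. \emph{Vestnik Leningrad. Univ.}, 1977.
\bibitem[Butucea et al.(2018)]{butucea} C. Butucea, M. Gu\c{t}\u{a} and M. Nussbaum. Local asymptotic equivalence of pure states ensembles and quantum Gaussian white noise. \emph{Ann. Statist.}, 46, 2018.
\bibitem[Chen(1957)]{chen} K.-T. Chen. Integration of paths, geometric invariants and a generalized Baker--Hausdorff formula. \emph{Ann. of Math.}, 65, 1957.
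\bibitem[Even-Zohar et al.(2020)]{evenzohar} C. Even-Zohar, T. Lakrec and R. J. Tessler. Spectral analysis of word statistics. arXiv:2012.00742, 2020.
\bibitem[Fermanian(2022)]{fermanian} A. Fermanian. Functional linear regression with truncated signatures. \emph{J. Multivariate Anal.}, 192:105031, 2022.
\bibitem[Ferrucci et al.(2026)]{ferrucci} E. Ferrucci, O. Perr\'ee and T. Lyons. Concise $(\varepsilon,r)$-representations of a path. arXiv:2607.26281, 2026.
\bibitem[Fr\'event(2023)]{frevent23} C. Fr\'event. A functional spatial autoregressive model using signatures. arXiv:2303.12378, 2023.
\bibitem[Fr\'event(2025)]{frevent25} C. Fr\'event. Investigating new, signature-based, spatial autoregressive models for functional covariates. arXiv:2511.22414, 2025.
\bibitem[Hambly and Lyons(2010)]{hambly} B. Hambly and T. Lyons. Uniqueness for the signature of a path of bounded variation and the reduced path group. \emph{Ann. of Math.}, 171, 2010.
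\bibitem[Horvath et al.(2026)]{horvath} B. Horvath, W. Su, W. Su, B. Wang and R. Zhang. How fast do signatures learn? Statistical theory and applications for path regression. arXiv:2607.17865, 2026.
\bibitem[Khartov and Limar(2021)]{khartov} A. A. Khartov and I. A. Limar. Asymptotic analysis in multivariate average case approximation with Gaussian kernels. arXiv:2101.06331, 2021.
\bibitem[Kolmogorov and Tikhomirov(1959)]{kt} A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk}, 14, 1959.
\bibitem[Lee(2004)]{lee} L.-F. Lee. Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models. \emph{Econometrica}, 72, 2004.
\bibitem[Lifshits and Tulyakova(2006)]{lifshits} M. A. Lifshits and E. V. Tulyakova. Curse of dimensionality in approximation of random fields. \emph{Probab. Math. Statist.}, 26, 2006.
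\bibitem[Lyons(1998)]{lyons} T. Lyons. Differential equations driven by rough signals. \emph{Rev. Mat. Iberoamericana}, 14, 1998.
\bibitem[Micchelli and Wahba(1981)]{micchelli} C. A. Micchelli and G. Wahba. Design problems for optimal surface interpolation. In \emph{Approximation Theory and Applications}. Academic Press, 1981.
\bibitem[P\'olya(1928)]{polya} G. P\'olya. Beitrag zur Verallgemeinerung des Verzerrungssatzes auf mehrfach zusammenh\"angende Gebiete. \emph{Sitzungsber. Preuss. Akad. Wiss.}, 1928.
\bibitem[Rasmussen and Williams(2006)]{rw} C. E. Rasmussen and C. K. I. Williams. \emph{Gaussian Processes for Machine Learning}. MIT Press, 2006.
\bibitem[Schumacher(1995)]{schumacher} B. Schumacher. Quantum coding. \emph{Phys. Rev. A}, 51, 1995.
\bibitem[Sobolev(2021)]{sobolev} A. V. Sobolev. Eigenvalue asymptotics for the one-particle density matrix. arXiv:2103.11896, 2021.
\bibitem[T\'oth and Oberhauser(2020)]{toth} C. T\'oth and H. Oberhauser. Bayesian learning from sequential data using Gaussian processes with signature covariances. \emph{Proc. ICML}, 2020.
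\bibitem[Tsybakov(2009)]{tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\appendix

\section{Notation}

We write $m=D^a$, so that $Dm^{-2s}=m$. The constants $c,C>0$ may change from line to line and never depend on $D$ or $N$.

Let $\cH=\mathcal L^2([0,1],\R^{p+1})$ and $\nu(v)=(v,1)/\sqrt{1+\|v\|^2}$. Let $\psi_x$ be the inverse of the normalized arc length $t\mapsto L(x)^{-1}\int_0^t\|\tilde x'\|$. The unit tangent of $\tilde x$ is
$$\tau_x=\nu(x'\circ\psi_x)\in\cH.$$
On $\cX(r,R)$, the derivative $\psi_x'=L(x)(1+\|x'\circ\psi_x\|^2)^{-1/2}$ is bounded above and away from zero. By the chain rule, $\psi_x$ is then bounded in $C^{r+1}$ and $\tau_x$ is bounded in $C^r$. We recall that a bounded subset of $C^r$ can be covered by $\exp(C\eta^{-1/r})$ sets of diameter at most $\eta\le1$ in the supremum norm \citep{kt}.

Let $\mathcal F$ be the Hilbert sum of the symmetric tensor powers of $\cH$. For $g\in\cH$ let
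$$\Phi(g)=e^{-\|g\|^2/2}\Big(\frac{g^{\otimes k}}{\sqrt{k!}}\Big)_{k\ge0}\in\mathcal F,\qquad\text{so that}\quad\langle\Phi(g),\Phi(g')\rangle=e^{-\|g-g'\|^2/2}.$$
These unit vectors span a dense subspace. Hence, for fixed $g_0$, the map $\Phi(g)\mapsto\Phi(g+g_0)$ extends to a unitary operator on $\mathcal F$.

\begin{lemma}\label{lem:rules}
\begin{itemize}
\item[i.] If $T$ is a linear contraction and $b$ is a random scalar with $|b|\le b_0$, then $\cI(bTZ;K)\le b_0^2\,\cI(Z;K)$ and $\cR(bTZ;K)\le b_0^2\,\cR(Z;K)$.
\item[ii.] If an event $E$ is the disjoint union of $E_1,\dots,E_n$, then $\cI(\one_EZ;K)\le\sum_l\cI(\one_{E_l}Z;K)$ and $\cR(\one_EZ;nK)\le\sum_l\cR(\one_{E_l}Z;K)$.
\item[iii.] For any event $E$, any random elements $A,B$ of $\cH$ and any $\delta>0$,
$$\cR\big(\one_E\Phi(A+B);KK'\big)\le\cR\big(\one_E\Phi(\sqrt{1+\delta}\,A);K\big)+\cR\big(\one_E\Phi(\sqrt{1+1/\delta}\,B);K'\big).$$
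\end{itemize}
\end{lemma}

\section{Proof of Lemma \ref{lem:rules}}

The eigenvalues of $\E[Z\otimes Z]$ are the squared singular values of the operator $f\mapsto\E[fZ]$ on $\mathcal L^2(\Pb)$. Replacing $Z$ by $bTZ$ composes this operator with $T$ and with multiplication by $b$, which gives (i). Part (ii) follows from the variational formulas, taking the sum of the $n$ optimal subspaces for the second inequality.

The nonzero eigenvalues are also those of the integral operator $\mathcal G$ on $\mathcal L^2(\Pb)$ with kernel $\langle Z(\omega),Z(\omega')\rangle$, so they depend only on this kernel. For any random unit vector $W$,
\begin{equation}\label{eq:schur}
\cR(Z;K)\le\cR(Z\otimes W;K).
\end{equation}
This is the majorization of \citet{bapat}, and we recall its proof. Let $W_l$ denote multiplication by the $l^{\text{th}}$ coordinate of $W$. The operator associated with $Z\otimes W$ is $\mathcal G'=\sum_lW_l\mathcal GW_l$. If $P$ is an orthogonal projection of rank at most $K$, then $Q=\sum_lW_lPW_l$ satisfies $0\le Q\le I$ and $\tr Q\le\lfloor K\rfloor$. Thus $\tr(P\mathcal G')=\tr(Q\mathcal G)\le\cI(Z;K)$. Since $\tr\mathcal G'=\tr\mathcal G$, (\ref{eq:schur}) follows.

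Now the identity
$$\|g+g'\|^2+\|\sqrt\delta\,g-g'/\sqrt\delta\|^2=(1+\delta)\|g\|^2+(1+1/\delta)\|g'\|^2$$
shows that the vectors
$$\one_E\Phi(A+B)\otimes\Phi(\sqrt\delta A-B/\sqrt\delta)\qquad\text{and}\qquad\one_E\Phi(\sqrt{1+\delta}A)\otimes\Phi(\sqrt{1+1/\delta}B)$$
have the same kernel. We apply (\ref{eq:schur}) to the first, and project the second on the tensor product of the two optimal subspaces. The inequality $1-tt'\le(1-t)+(1-t')$ for $t,t'\in[0,1]$ gives (iii).
\hfill$\blacksquare$

\begin{lemma}\label{lem:transfer}
Let $R>0$, and let $h\in(0,1]$ satisfy $1-h<a(1+h)$. There are linear contractions $T_D:\mathcal F\to(\R^{p+1})^{\otimes D}$ and bounded positive functions $b_D$ on $\cX(h,R)$ such that
$$U_D(x)=b_D(x)\,T_D\Phi(\sqrt D\,\tau_x),\qquad\sup_{x\in\cX(h,R)}b_D(x)\le e^{o(m)}.$$
\end{lemma}

The condition holds for $h=\min(s,1)$, because $(1-s)(2s+1)=1+s-2s^2<1+s$.

\section{Proof of Lemma \ref{lem:transfer}}

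\underline{The contraction}. Let $u_1<\dots<u_D$ be the order statistics of $D$ independent uniform variables on $[0,1]$. The component of degree $D$ of an element of $\mathcal F$ is a function $g:[0,1]^D\to(\R^{p+1})^{\otimes D}$ whose pointwise norm is symmetric in its arguments. Let $T_D$ send this element to $\E g(u_1,\dots,u_D)$. By Jensen's inequality and symmetry, $T_D$ is a contraction. Write $\tau=\tau_x$. The signature is invariant under reparametrization, so
$$T_D\Phi(\sqrt D\,\tau)=\Big(\frac{e^{-D}D^D}{D!}\Big)^{1/2}\Psi,\qquad\Psi=\E[\tau(u_1)\otimes\dots\otimes\tau(u_D)]=\frac{D!\,\mathbf x^D}{L(x)^D}.$$
We have $e^{-D}D^D/D!\ge1/(e\sqrt D)$, and the pure time coefficient gives $\|\Psi\|\ge L(x)^{-D}$. Thus $b_D$ is bounded for each $D$. It remains to prove that $\|\Psi\|\ge e^{-o(m)}$ uniformly in $x$.\\

\underline{The lower bound}. Let $n=\lceil m/\ln^2D\rceil$. Write $D=d_1+\dots+d_n$ with integers $1\le d_l\le2D/n$, and divide $[0,1]$ into consecutive intervals of lengths $d_l/D$. Let $\Omega$ be the event that, for every $l$, interval $l$ contains exactly $d_l$ points. This is the most likely of at most $(D+1)^n$ multinomial outcomes, so $\Pb(\Omega)\ge(D+1)^{-n}$.

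Let $t_i=\E[u_i\mid\Omega]$. On $\Omega$, the points $u_i$, $t_i$ and $i/D$ lie in the same closed interval, say interval $l$. The variance formula for uniform order statistics gives
$$\E[(u_i-t_i)^2\mid\Omega]\le\frac{(d_l/D)^2}{d_l}\le\frac2{Dn}.$$
Pairing $\Psi$ with the unit tensor $\tau(t_1)\otimes\dots\otimes\tau(t_D)$, we get
$$\|\Psi\|\ge\E\prod_{i=1}^D\Big(1-\frac{\Delta_i}2\Big),\qquad\Delta_i=\|\tau(u_i)-\tau(t_i)\|^2\le C|u_i-t_i|^{2h}.$$
The product lies in $[-1,1]$. It can be negative only if some $\Delta_i>2$, which for large $D$ forces $\max_i|u_i-i/D|\ge c$. By the Dvoretzky--Kiefer--Wolfowitz inequality, this event has probability at most $2e^{-cD}$.

On $\Omega$, all the $\Delta_i$ are at most one for large $D$, so the product is at least $\exp(-\sum_i\Delta_i)$. By Jensen's inequality,
$$\|\Psi\|\ge(D+1)^{-n}\exp\big(-CD(Dn)^{-h}\big)-2e^{-cD}.$$
Here $n\ln(D+1)=o(m)$, and $D(Dn)^{-h}\le D^{1-h-ah}\ln^{2h}D=o(m)$ by the condition on $h$. The last term is negligible because $m=o(D)$.
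\hfill$\blacksquare$\\

Let $(e_j)_{j\ge1}$ be the orthonormal basis of $\cH$ formed by the products of Legendre polynomials and coordinate vectors, in order of increasing degree. For $\beta>0$ and real $n\ge1$, let
$$\|g\|_{\beta,n}^2=\sum_{j\ge1}(2+j/n)^{2\beta}\langle g,e_j\rangle^2.$$

\begin{lemma}\label{lem:small}
\begin{itemize}
\item[i.] For $Q\ge1$ there is a subspace $\cV\subset\mathcal F$ of dimension at most $Q^2e^n$ such that $\dist(\Phi(g),\cV)^2\le Q^{-2\beta}\exp(\|g\|_{\beta,n}^2)$ for all $g\in\cH$.
\item[ii.] If $\beta<r$, then $\|g\|_{\beta,n}^2\le C(\|g\|^2+n^{-2r}\|g\|_{C^r}^2)$, with $C$ independent of $n$.
\end{itemize}
\end{lemma}

\section{Proof of Lemma \ref{lem:small}}

The space $\mathcal F$ has an orthonormal basis indexed by the finitely supported sequences $k=(k_j)$ of nonnegative integers, in which $\Phi(g)$ has coordinates
$$\Phi_k(g)=e^{-\|g\|^2/2}\prod_j\frac{\langle g,e_j\rangle^{k_j}}{\sqrt{k_j!}}.$$
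Let $W(k)=\prod_j(2+j/n)^{k_j}$, and let $\cV$ be spanned by the basis vectors with $W(k)\le Q$. Then
$$\dist(\Phi(g),\cV)^2\le Q^{-2\beta}\sum_kW(k)^{2\beta}\Phi_k(g)^2\le Q^{-2\beta}\exp(\|g\|_{\beta,n}^2).$$
Since $\sum_j(2+j/n)^{-2}\le n/2$, we also have
$$\dim\cV\le Q^2\sum_kW(k)^{-2}=Q^2\prod_j\big(1-(2+j/n)^{-2}\big)^{-1}\le Q^2e^n.$$

For (ii), the terms with $j\le n$ contribute at most $3^{2\beta}\|g\|^2$. Jackson's theorem gives $\sum_{j>l}\langle g,e_j\rangle^2\le Cl^{-2r}\|g\|_{C^r}^2$. The terms with $2^in<j\le2^{i+1}n$ therefore contribute at most $C2^{2i(\beta-r)}n^{-2r}\|g\|_{C^r}^2$, and we sum over $i\ge0$.
\hfill$\blacksquare$

\section{Proof of Theorem \ref{th:width}}

\underline{For (i)}. Cover $\{\tau_x:x\in\cX(s,R)\}$ by $e^{Cm}$ balls of radius $m^{-s}$ in $\cH$, with centers in this set. Suppose that $\tau_x$ lies in the ball with center $\tau_0$. For $d\le D$, Lemma \ref{lem:small}(ii) gives
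$$\|\sqrt d\,(\tau_x-\tau_0)\|_{s/2,m}^2\le CDm^{-2s}=Cm.$$
Apply Lemma \ref{lem:small}(i) with $n=m$ and $Q=e^{C'm}$, for a large constant $C'$. Then $\Phi(\sqrt d(\tau_x-\tau_0))$ is within $e^{-2m}$ of a fixed subspace of dimension at most $e^{Cm}$.

Transport this subspace by the unitary operator of translation by $\sqrt d\,\tau_0$, sum over the centers, and let $\cV_d$ be the image of the sum under $T_d$. Its dimension is at most $e^{Cm}$. By Lemma \ref{lem:transfer} with $h=\min(s,1)$, we have $\max_{d\le D}\sup_xb_d(x)\le e^{o(m)}$. Hence $\dist(U_d(x),\cV_d)\le e^{o(m)}e^{-2m}\le e^{-m}$.\\

\underline{For (ii)}. Fix a small $\eta>0$. Disjoint bumps of width of order $1/m$ and the Varshamov--Gilbert bound \citep[Section 2.6]{tsybakov} provide at least $e^{c_1m}$ real functions $\phi$ with $\|\phi\|_{C^s}\le\eta$ and mutual $\mathcal L^2$ distances at least $c_1m^{-s}$.

For each of them, let $t(u)=\int_0^u\cos\phi\big/\int_0^1\cos\phi$, and define $x$ by $x'(t(u))=(\tan\phi(u),0,\dots,0)$. Then $\tau_x=(\sin\phi,0,\dots,0,\cos\phi)$, and $\|x'\|_{C^s}\le C\eta\le R$ if $\eta$ is small enough. These tangents are $cm^{-s}$-separated in $\cH$. The inner products between distinct vectors $\Phi(\sqrt D\tau_x)$ therefore lie in $[0,e^{-c_2m}]$, for some $0<c_2\le c_1$.

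Keep $n=\lfloor e^{c_2m}\rfloor$ of the curves, and let $X$ be uniform on them. The Gram matrix of the corresponding vectors has norm at most $2$, so $\cI(\Phi(\sqrt D\tau_X);K)\le2K/n$. Take $c=c_2/4$. By Lemmas \ref{lem:rules}(i) and \ref{lem:transfer},
$$\cI(U_D(X);e^{cm})\le e^{-3cm+o(m)}\le e^{-2cm}.$$
For any $\cV$ of dimension at most $e^{cm}$, one of the $n$ curves thus satisfies $\|\Pi_\cV U_D(x)\|\le e^{-cm}$.
\hfill$\blacksquare$\\

For a curve $x$, define $A_x:\mathcal L^2([0,1],\R^p)\to\cH$ by $A_xg=(\nabla\nu(x')\,g)\circ\psi_x$, where $\nabla\nu$ is the Jacobian matrix of $\nu$.

\begin{lemma}\label{lem:gauss}
Under \textbf{Assumption I(i)}, fix $r,R,t,\eta>0$ and let $Z_x=\Phi(\sqrt{tD}\,A_xG)$. There is $c>0$ such that, for all large $D$, all $x\in\cX(r,R)$ and all $K\ge1$,
\begin{align*}
\cI(Z_x;K)&\le e^{-cm}\quad\text{if }\ln K\le(t^aH(x)-\eta)m,\\
\cR(Z_x;K)&\le e^{-cm}\quad\text{if }\ln K\ge(t^aH(x)+\eta)m.
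\end{align*}
\end{lemma}

\section{Proof of Lemma \ref{lem:gauss}}

\underline{The spectrum of $A_xG$}. We have
$$\nabla\nu(v)^\top\nabla\nu(v)=\frac1{1+\|v\|^2}\left(I_p-\frac{vv^\top}{1+\|v\|^2}\right).$$
A change of variable then gives $\|A_xg\|^2=\int_0^1g^\top M_xg$. The covariance eigenvalues $\mu_1(x)\ge\mu_2(x)\ge\dots$ of $A_xG$ are thus those of the operator $M^{1/2}\varphi(-i\partial)M^{1/2}$ on $\mathcal L^2(\R,\R^p)$, where $M=M_x\one_{[0,1]}$ and $\varphi(-i\partial)$ is the Fourier multiplier with symbol $\varphi$.

We use the following case of a theorem of \citet{birman}; see \citet[Proposition 3.4]{sobolev} for the matrix-valued statement. If $\varphi$ is as in Assumption I(i), and $M$ is continuous, compactly supported and positive semidefinite, then the eigenvalues of this operator satisfy
$$j\mu_j^a\longrightarrow\frac1\pi\int_\R\tr\big[(M^{1/2}\Sigma M^{1/2})^a\big].$$
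These are also the eigenvalues of $\varphi(-i\partial)^{1/2}M\varphi(-i\partial)^{1/2}$, so they increase with $M$. Enclosing $M_x\one_{[0,1]}$ between continuous weights, and using $M_x\le I_p$, we obtain
\begin{equation}\label{eq:bs}
j\mu_j(x)^a\to H(x)/\kappa_s,\qquad\mu_j(x)\le Cj^{-1/a}.
\end{equation}
The convergence is uniform on $\cX(r,R)$. Indeed this set is relatively compact for the supremum norm of the derivative, and $(1-\delta)M_x\le M_{\bar x}\le(1+\delta)M_x$ when $\bar x'$ is close enough to $x'$.\\

\underline{The spectrum of $Z_x$}. Under the law $\mathcal N(0,v)$, the kernel $e^{-(u-u')^2/2}$ has eigenvalues $(1-z)z^k$, $k\ge0$, where $z=z(v)\in[0,1)$ solves $z/(1-z)^2=v$ \citep[Section 4.3.1]{rw}. The kernel of $Z_x$ factorizes over the independent Karhunen--Lo\`eve coordinates of $A_xG$. Its eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ are therefore the products $\prod_j(1-z_j)z_j^{k_j}$ over finitely supported $k$, with $z_j=z(tD\mu_j(x))$. For $\alpha>a$ this gives
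$$\ln\sum_l\lambda_l^\alpha=\sum_jg_\alpha(tD\mu_j(x)),\qquad g_\alpha(v)=\alpha\ln(1-z(v))-\ln(1-z(v)^\alpha).$$
We have $|g_\alpha(v)|\le C_\alpha\min\{v^{\min(\alpha,1)},\ln(2+v)\}$. Write $j=\lceil um\rceil$ and recall that $D=m^{1/a}$. By (\ref{eq:bs}) and dominated convergence, uniformly in $x$,
\begin{equation}\label{eq:renyi}
\frac1m\ln\sum_l\lambda_l^\alpha\longrightarrow\frac{t^aH(x)}{\kappa_s}\Lambda(\alpha),\qquad\Lambda(\alpha)=\int_0^\infty g_\alpha(u^{-1/a})\dd u.
\end{equation}

The function $\alpha\mapsto g_\alpha(v)$ is convex and vanishes at $\alpha=1$, so $\Lambda$ may be differentiated there under the integral sign. The derivative of $g_\alpha(v)$ at $1$ is $-\mathcal E(z(v))$, where
$$\mathcal E(z)=-\ln(1-z)-\frac{z\ln z}{1-z},\qquad\mathcal E(0)=0,\qquad\mathcal E'(z)=\frac{\ln(1/z)}{(1-z)^2}.$$
Since $z(u^{-1/a})>z$ exactly when $u<z^{-a}(1-z)^{2a}$, Fubini's theorem gives
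$$\Lambda(1)=0,\qquad\Lambda'(1)=-\int_0^1z^{-a}(1-z)^{2a}\mathcal E'(z)\dd z=-\kappa_s.$$

\underline{Conclusion}. Let $B_\alpha=(K^{\alpha-1}\sum_l\lambda_l^\alpha)^{1/\alpha}$. For $\alpha>1$, H\"older's inequality gives $\cI(Z_x;K)\le B_\alpha$. For $a<\alpha<1$, we have $\lambda_j^\alpha\le K^{-1}\sum_l\lambda_l^\alpha$ when $j>K$, which gives $\cR(Z_x;K)\le B_\alpha$. In either case, (\ref{eq:renyi}) and the corresponding condition on $K$ imply
$$\frac\alpha m\ln B_\alpha\le-\eta|\alpha-1|+C\,|\Lambda(\alpha)+\kappa_s(\alpha-1)|+o(1).$$
The sum of the first two terms is negative for a fixed $\alpha$ close enough to one.
\hfill$\blacksquare$

\section{Proof of Theorem \ref{th:weyl}}

Choose $r<s$ close to $s$ and $\gamma>0$ small, such that $h=\min(r,1)$ satisfies
\begin{equation}\label{eq:choice}
s+\gamma<h(r+1),\qquad1-h<a(1+h).
\end{equation}
This is possible because both inequalities are strict at $r=s$ and $\gamma=0$. Note that $h(r+1)\le2r$. By Kolmogorov's criterion, $G\in C^r$ almost surely.

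Fix $y,\eta,R>0$, and let
$$E_-=\{x\in\cX(r,R):H(x)\le y-7\eta\},\qquad E_+=\{x\in\cX(r,R):H(x)\ge y+7\eta\}.$$
We identify a set of curves with the event that $X$ belongs to it. We first prove that, when $X'=G$,
\begin{equation}\label{eq:claim}
\cR(\one_{E_-}U_D(X);e^{ym})\to0,\qquad\cI(\one_{E_+}U_D(X);e^{ym})\to0.
\end{equation}

\underline{Step 1: linearization on cells}. Partition $E_-$ and $E_+$ into Borel cells on which, in the supremum norm, $x'$ varies by at most $m^{-(s+\gamma)/2}$ and $\psi_x$ varies by at most $m^{-(s+\gamma)/h}$. Since $x'$ is bounded in $C^r$ and $\psi_x$ in $C^{r+1}$, the logarithm of the number of cells can be taken at most
$$Cm^{(s+\gamma)/(2r)}+Cm^{(s+\gamma)/(h(r+1))},$$
which is $o(m)$ by (\ref{eq:choice}).

Let $E$ be a cell, fix $x_0\in E$, and let $x\in E$. In $\tau_x=\nu(x'\circ\psi_x)$, replacing $\psi_x$ by $\psi_{x_0}$ causes an error at most $C\|\psi_x-\psi_{x_0}\|_\infty^h$. Expanding $\nu$ to first order around $x_0'\circ\psi_{x_0}$ then causes an error at most $C\|x'-x_0'\|_\infty^2$. Hence
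\begin{equation}\label{eq:lin}
\tau_x=(\tau_{x_0}-A_{x_0}x_0')+A_{x_0}x'+B(x),\qquad\|B(x)\|\le Cm^{-s-\gamma},\qquad\|B(x)\|_{C^h}\le C.
\end{equation}
The last bound holds because all the other terms are bounded in $C^h$. The term in parentheses is constant on $E$, so by translation invariance it has no effect on $\cI$ or $\cR$.\\

\underline{Step 2: the remainder}. Choose $\beta\in(0,h)$ with $(s+\gamma)(1-\beta/h)>s$. Lemma \ref{lem:small}(ii) with $n=m^{(s+\gamma)/h}$ gives
$$D\|B(x)\|_{\beta,1}^2\le Dn^{2\beta}\|B(x)\|_{\beta,n}^2\le CDm^{-2(s+\gamma)(1-\beta/h)}=o(m).$$
Now apply Lemma \ref{lem:small}(i) with $n=1$ and $Q=e^{\eta m}$. For each fixed real $t$ and all large $D$, uniformly over the cells,
\begin{equation}\label{eq:rem}
\cR\big(\one_E\Phi(t\sqrt D\,B(X));e^{3\eta m}\big)\le e^{-\beta\eta m}.
\end{equation}

\underline{Step 3: the two bounds}. Choose $\delta>0$ such that $|(1+\delta)^{\pm a}-1|\sup H\le\eta$.

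Suppose that $E\subset E_-$. By (\ref{eq:lin}), (\ref{eq:rem}) and Lemma \ref{lem:rules}(i) and (iii),
$$\cR\big(\one_E\Phi(\sqrt D\tau_X);e^{(y-2\eta)m}\big)\le\cR\big(\Phi(\sqrt{(1+\delta)D}\,A_{x_0}G);e^{(y-5\eta)m}\big)+e^{-\beta\eta m}.$$
Since $(1+\delta)^aH(x_0)\le y-6\eta$, the right side is at most $e^{-cm}$ by Lemma \ref{lem:gauss}.

Suppose that $E\subset E_+$. Apply Lemma \ref{lem:rules}(iii) to the two random elements $\sqrt{D/(1+\delta)}\,\tau_X$ and $-\sqrt{D/(1+\delta)}\,B(X)$. Since $\cI+\cR=\Pb(E)$ for any vector of the form $\one_E\Phi(\cdot)$, we get
$$\cI\big(\one_E\Phi(\sqrt D\tau_X);e^{ym}\big)\le\cI\big(\Phi(\sqrt{D/(1+\delta)}\,A_{x_0}G);e^{(y+3\eta)m}\big)+e^{-\beta\eta m}.$$
Since $(1+\delta)^{-a}H(x_0)\ge y+6\eta$, the right side is again at most $e^{-cm}$.

By Lemmas \ref{lem:transfer} and \ref{lem:rules}(i), replacing $\Phi(\sqrt D\tau_X)$ by $U_D(X)$ multiplies both bounds by at most $e^{o(m)}$. Summing over the $e^{o(m)}$ cells with Lemma \ref{lem:rules}(ii) proves (\ref{eq:claim}).\\

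\underline{Step 4: one level}. Under Assumption I(ii), let $\ell$ be the density of the law of $X'$ with respect to that of $G$. Changing the law amounts to multiplying the random vector by $\sqrt\ell$. By Lemma \ref{lem:rules}(i), (\ref{eq:claim}) therefore remains true with $E_\pm$ replaced by $E'_\pm=E_\pm\cap\{\ell\le R\}$. As $U_D(X)$ is a unit vector,
$$\Pb(E'_-)-o(1)\le\cI(U_D(X);e^{ym})\le1-\Pb(E'_+)+o(1).$$
Let $R\to\infty$ and $\eta\to0$, and use monotonicity in $K$. Whenever $D^{-a}\ln K_D\to y\in(0,\infty)$, we obtain
\begin{equation}\label{eq:level}
\Pb(H(X)<y)\le\liminf\cI(U_D(X);K_D)\le\limsup\cI(U_D(X);K_D)\le\Pb(H(X)\le y).
\end{equation}

\underline{Step 5: all levels}. We have
$$\sum_dw_{d,D}\,\cI(U_d(X);K/D)\le\cI(\cU_D(X);K)\le\sum_dw_{d,D}\,\cI(U_d(X);K).$$
The first inequality comes from the direct sum of the optimal subspaces of the levels. The second holds because the kernel of $\cU_D$ is the weighted average of the kernels of the $U_d$, and the sum of the largest eigenvalues is a convex function of the operator.

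By Skorokhod's representation, choose random integers $d_D$ with laws $(w_{d,D})_d$ such that $d_D/D\to\vartheta$ almost surely. Both $d_D^{-a}\ln K_D$ and $d_D^{-a}\ln(K_D/D)$ then tend to $y\vartheta^{-a}$. By (\ref{eq:level}) and Fatou's lemma, all limit points of $\cI(\cU_D(X);K_D)$ lie between $\Pb(\vartheta^aH(X)<y)$ and $F(y)$. This proves the limit for $0<y<\infty$. The cases $y=0$ and $y=\infty$, and the statement on quantiles, follow by monotonicity.
\hfill$\blacksquare$

\section{Proof of Theorem \ref{th:sar}}

Let $\cR(K)=\cR(\cU_D(X);K)$ and $\hat\cR(K)=\sum_{j>K}\hat\lambda_j$. By Theorem \ref{th:weyl}, $\cR(K)\to1-F(y)$ whenever $\ln K\sim\ln N$.\\

\underline{For (i)}. We use the classical eigenvalue bound for Gaussian prediction \citep{micchelli}. Condition on the curves, on $\bm\varepsilon_N$ and on $\xi_N\theta^*$, which determines $\hat f$. The conditional variance of $f_0$ is the squared distance from $u_0$ to the row space of $\xi_N$. This space has dimension at most $N$ and is independent of $X_0$. Hence $\E(\hat f-f_0)^2\ge\cR(N)$.\\

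\underline{For (ii)}. Both predictors have the form $b^\top S_N(\rho)\mathbf Y_N$, where $b\in\R^N$ depends only on the curves. At $\rho^*$, the mean squared error is
\begin{equation}\label{eq:risk}
\E\|u_0-\xi_N^\top b\|^2+\sigma^{2*}\E\|b\|^2.
\end{equation}

For the projection predictor, $\|b\|^2=\sum_{j\le\hat K}\langle u_0,\hat e_j\rangle^2/(N\hat\lambda_j)\le1/\ln N$. Also $\xi_N^\top b=\hat\Pi u_0$, where $\hat\Pi$ projects on the retained eigenvectors. Let $K_+=N/\ln N$ and $K_-=N/\ln^2N$. Both $\Gamma_D$ and $\hat\Gamma_D$ have trace one, so $\hat K\le\hat K_*\le K_+$, and (\ref{eq:sample}) gives
$$\E\|u_0-\hat\Pi u_0\|^2=1-\E\tr(\hat\Pi\Gamma_D)=\E\max\{\hat\cR(\hat K_q),\hat\cR(\hat K_*)\}+o(1).$$
By the definitions of $\hat K_q$ and $\hat K_*$,
$$1-q-\hat\lambda_1\le\hat\cR(\hat K_q)\le1-q,\qquad\hat\cR(K_+)\le\hat\cR(\hat K_*)\le\hat\cR(K_-)+\frac1{\ln N}.$$
By (\ref{eq:sample}) and Theorem \ref{th:weyl}, $\hat\lambda_1\to0$ and $\hat\cR(K_\pm)\to1-F(y)$ in mean. This gives the limit for the projection predictor.

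The ridge vector minimizes $\|u_0-\xi_N^\top b\|^2+\lambda\|b\|^2$. Comparing it with the projection vector for $q=1$, we get
$$\E\|u_0-\xi_N^\top b\|^2+\lambda\E\|b\|^2\le1-F(y)+o(1).$$
The first term is at least $\cR(N)=1-F(y)+o(1)$. Thus $\E\|b\|^2\to0$, and (\ref{eq:risk}) tends to $1-F(y)$.\\

\underline{For (iii)}. The change in either predictor is $-(\hat\rho_N-\rho^*)\,b^\top V_NS_N^{-1}(\xi_N\theta^*+\bm\varepsilon_N)$. We have $\E\|\xi_N\theta^*+\bm\varepsilon_N\|^2=N(1+\sigma^{2*})$ and $\|b\|=o_\Pb(1)$. The change is therefore $o_\Pb(1)$ by Assumptions II(ii) and (iii).
\hfill$\blacksquare$

\section{Proof of Theorem \ref{th:collapse}}

For (i), after enlarging $C$, it suffices to treat $D_0\le D\le N$, where $D_0$ is a large constant and $N$ is large. Let $\ell=\min(D,\ln N)$. For a word $J$, let $k=k(J)$ be its number of letters other than time, and let
$$T_J(x)=|J|!\,\mathcal S_J(x)=\E\prod_{i:\,J_i\le p}x'_{J_i}(u_i),$$
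where $u_1<\dots<u_{|J|}$ are uniform order statistics. In particular $|T_J(x)|\le\|x'\|_\infty^k$.

Let $\hat\sigma_J$ be the sample standard deviation of the $T_J(X_i)$, and let $z_J\in\R^N$ be the standardized vector, so that $\|z_J\|_N=1$. Let $\mathcal G$ be the average, over the words used in the analysis, of the operators $g\mapsto\langle g,z_J\rangle_Nz_J$. Its eigenvectors are the score vectors, and its eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ are their shares of inertia.\\

\underline{Step 1: most standard deviations are large}. In a uniform word of length $D$, the number $k$ is binomial with success probability at least $1/2$. Padding shorter words with time letters and using Hoeffding's inequality, the proportion of words with $k<D/8$ is at most $2(D+1)e^{-9D/32}\le e^{-D/4}$.

By Assumption III(ii), we can write $X_i'=\zeta_i\chi+X_i^\perp$. Here $\chi$ is a fixed function whose coordinates are at least $c_0>0$, and $\zeta_i\sim\mathcal N(0,1)$ is independent of $X_i^\perp$. Given the other variables, $T_J(X_{2j})-T_J(X_{2j-1})$ is a polynomial of degree $k$ in $\zeta_{2j}$, with leading coefficient at least $c_0^k$. In particular $\hat\sigma_J>0$ almost surely.

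By the inequality of \citet{polya}, the set of real points where a monic polynomial of degree $k$ is at most $r^k$ in absolute value has measure at most $4r$. Take $r=\sqrt\ell/8$ and consider the interval $[-\sqrt\ell/2,\sqrt\ell/2]$. For large $\ell$,
$$\Pb\Big(|T_J(X_{2j})-T_J(X_{2j-1})|\ge(c_0\sqrt\ell/8)^k\Big)\ge\frac{\sqrt\ell}{2\sqrt{2\pi}}\,e^{-\ell/8}\ge e^{-\ell/8}\ge N^{-1/8}.$$
By Chernoff's bound, at least $Ne^{-\ell/8}/5$ of the $\lfloor N/2\rfloor$ independent pairs satisfy this inequality, except with probability $\exp(-cN^{7/8})$. The sample variance is at least $(2N)^{-1}$ times the sum of the squared differences over the pairs. If $k\ge D/8\ge\ell/8$, it follows that
\begin{equation}\label{eq:good}
\hat\sigma_J\ge(c_1\sqrt\ell)^k,\qquad c_1=\frac{c_0}{8\sqrt{10e}}.
\end{equation}

Call $J$ \emph{good} if $k\ge D/8$ and (\ref{eq:good}) holds. We apply Markov's inequality and a union bound over $D\le N$. With probability tending to one, for all $D_0\le D\le N$, the proportion of words that are not good is at most
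$$\epsilon=e^{-D/4}+N^{-2}.$$

\underline{Step 2: the retained eigenvalues are not too small}. Choose $\delta>0$ so small that, for large $D$, at most $e^{D/10}$ words of length at most $D$ have $k\le\delta D$. Let $\eta\in(0,1)$, to be fixed below.

For a continuous function $v$, let $\bar v$ be the step function that takes the values of $v$ at the left endpoints of $n$ equal intervals. Choose $n$ such that $\E\|X'-\overline{X'}\|_\infty\le\eta$. The norm $Q(v)=\|v\|_\infty+\|v-\bar v\|_\infty/\eta$ satisfies $\E Q(X')\le\E\|X'\|_\infty+1$. By Gaussian concentration, $\E\exp(Q(X')^2/b^2)\le2$ for a constant $b$ that does not depend on $\eta$. With probability tending to one,
\begin{equation}\label{eq:subg}
\frac1N\sum_i\exp\big(Q(X_i')^2/b^2\big)\le3.
\end{equation}
On this event, for $1\le k\le D$,
$$\frac1N\sum_iQ(X_i')^{2k}\le b^{2k}\min\{3\,k!,(\ln3N)^k\}\le(C_1\sqrt\ell)^{2k},$$
where $C_1\ge c_1$ does not depend on $\eta$.

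Write $v=x'$ and expand $T_J(x)$ into $2^k$ terms using $v=\bar v+(v-\bar v)$. A term with more than $\delta D$ factors $v-\bar v$ is at most $\eta^{\delta D}Q(v)^k$ in absolute value. For a good word, the sum of these terms therefore has $\|\cdot\|_N$ norm at most $(2C_1/c_1)^D\eta^{\delta D}\hat\sigma_J$. We fix $\eta$, and hence $n$, so that this is at most $2^{-D}\hat\sigma_J$.

In each remaining term, split the integral according to the numbers of points $u_i$ in the $n$ intervals. There are at most $(D+1)^n$ possibilities. On each piece, the factors $\bar v$ form one of at most $(D+1)^{np}$ monomials in the $np$ values of $\bar v$. The integral that is left is determined by the piece and by the word obtained from $J$ on replacing the letters that carry $\bar v$ by time letters. This word has at most $\delta D$ other letters. All these terms, together with the constants, thus belong to one space of functions of $x$, of dimension at most
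$$1+(D+1)^{n+np}e^{D/10}\le e^{D/8}.$$

Evaluating on the sample, every good $z_J$ is within $2^{-D}$ of a common subspace of $\R^N$ of dimension at most $K_0=\min(N,e^{D/8})$. Hence
$$\sum_{j>K_0}\lambda_j\le4^{-D}+\epsilon\le\frac{1-q}2.$$
If $K$ components are retained, the minimality of $K$ gives $\sum_{j\ge K}\lambda_j>1-q$. Therefore
\begin{equation}\label{eq:threshold}
\lambda_K\ge\frac{1-q}{2K_0}.
\end{equation}

\underline{Step 3: proof of (i)}. Let $\mathcal A=\{i:\|X_i'\|_\infty\le e^{-8}c_1\sqrt\ell\}$. By (\ref{eq:subg}), the proportion of units outside $\mathcal A$ is at most $3e^{-c\ell}$.

Let $\max_i|g_i|\le1$, let $\bar g$ be the mean of $g$ over $\mathcal A$, and let $g^\circ=(g-\bar g)\one_{\mathcal A}$. The entries of $g^\circ$ are bounded by $2$ and sum to zero. For a good word it follows that
$$|\langle g^\circ,z_J\rangle_N|\le\frac{2\max_{i\in\mathcal A}|T_J(X_i)|}{\hat\sigma_J}\le2e^{-8k}\le2e^{-D}.$$
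For any other word this inner product is at most $2$ in absolute value. By (\ref{eq:threshold}),
$$\|P_{N,D}\,g^\circ\|_N^2\le\frac{\langle g^\circ,\mathcal Gg^\circ\rangle_N}{\lambda_K}\le\frac{8K_0}{1-q}\big(e^{-2D}+e^{-D/4}+N^{-2}\big)\le C\big(e^{-D/8}+N^{-1}\big).$$
Finally, $P_{N,D}\one_N=0$ and $\|g-\bar g\one_N-g^\circ\|_N^2\le12e^{-c\ell}$. This proves (i).\\

\underline{Step 4: proof of (ii)}. Let $\mathbf f=(f(X_i))_{i\le N}$, and let $\sigma_f^2>0$ be the variance of $f(X)$. Write $f$ as the sum of a bounded function and a function of $\mathcal L^2$ norm less than $\sigma_f/4$. By (i) and the law of large numbers, there is a constant $D_1$ such that, with probability tending to one, $\|P_{N,D}\mathbf f\|_N\le\sigma_f/2$ for all $D_1\le D\le N$.

The squared distance from $\mathbf f$ to $\mathcal W_{N,D}$ is the sample variance of $\mathbf f$ minus $\|P_{N,D}\mathbf f\|_N^2$. With probability tending to one, it is therefore at least $\sigma_f^2/2$ for all these orders.

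For $D<D_1$, the space $\mathcal W_{N,D}$ is contained in the span of $\one_N$ and the sampled signature coefficients of order at most $D_1$. The mean squared residual of $\mathbf f$ on this fixed finite family converges almost surely to the squared $\mathcal L^2$ distance from $f(X)$ to its span. This distance is positive by assumption.
\hfill$\blacksquare$

\end{document}
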